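\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Iteration Bounds and a Phase Transition\\ for Two-Stage Exact Community Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the binary symmetric stochastic block model with edge probabilities $\alpha\log n/n$ and $\beta\log n/n$, where $\alpha>\beta>0$ are fixed and $\sqrt\alpha-\sqrt\beta>\sqrt2$. Wang, Zhou, and So recover its communities by orthogonal iterations from a Gaussian start, followed by projected power iterations, and they bound the length of each stage by $O(\log n/\log\log n)$. We prove matching upper and lower bounds for this algorithm and find a phase transition inside the recovery region. The first stage passes from vanishing correlation with the second eigenvector to vanishing Euclidean error within seven iterations of an explicit time $N_0$. If $\alpha+\beta>2/(\log4-1)\approx5.177$, then rounding is exact after $\lceil N_0+7\rceil$ iterations, and so is the first projected power iteration. If $\alpha+\beta<2/(\log4-1)$, then high-degree vertices delay exact recovery by $(\kappa+o(1))\log n/(\log\log n)^2$ further iterations, for an explicit $\kappa>0$. To leading order, this delay is the same however the further iterations are divided between the two stages.
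\end{abstract}

\section{Introduction}

The stochastic block model (SBM) is a standard setting in which to compare the accuracy and cost of community detection methods. In its binary symmetric form, $n$ vertices are split into two hidden halves, and edges appear with probability $p$ inside a half and $q$ across. For $p=\alpha\log n/n$ and $q=\beta\log n/n$, Abbe, Bandeira, and Hall~\cite{ABH} and Mossel, Neeman, and Sly~\cite{MNS} located the threshold for exact recovery at $\sqrt\alpha-\sqrt\beta=\sqrt2$. Semidefinite programming reaches this threshold~\cite{HWX}. So does the vanilla spectral method, which returns the signs of the second eigenvector $u_2$ of the adjacency matrix~\cite{AFWZ}.

Wang, Zhou, and So~\cite{WZS} studied how many iterations are needed. Their algorithm first approximates $u_2$ by $(2+o(1))\log n/\log\log n$ orthogonal iterations. It then applies at most $(1+o(1))\log n/\log\log n$ projected power iterations. They also showed that $(3+o(1))\log n/\log\log n$ orthogonal iterations suffice for the vanilla spectral method. The second stage was later extended to more communities~\cite{WLZS}. These results are upper bounds. They do not tell when the rounded iterate becomes correct, whether the second stage ever needs more than one step, or how many iterations it saves.

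Several works treat related questions. Charisopoulos, Benson, and Damle~\cite{CBD} give entrywise upper bounds for subspace iteration, and Mukherjee and Zhang~\cite{MZ} analyze matrix powers in denser block models. For dense Gaussian matrices, there are lower bounds on the number of matrix-vector products~\cite{SER} and on the polynomial degree~\cite{Zhang} needed to approximate an eigenvector. The work closest to our mechanism concerns Erd\H{o}s--R\'enyi graphs of mean degree $d\asymp\log n$. Alt, Ducatez, and Knowles~\cite{ADK} and Tikhomirov and Youssef~\cite{TY} proved that nontrivial eigenvalues leave the bulk $[-2\sqrt d,2\sqrt d]$ when $d/\log n<1/(\log4-1)$. A vertex of degree $td$ with $t>2$ produces eigenvalues near $\pm\Lambda(t)\sqrt d$, where
\[
\Lambda(t):=t/\sqrt{t-1}.
\]
The corresponding eigenvectors are studied in~\cite{ADK2}. The constant $\log4-1$, the function $\Lambda$, and the picture of a radial eigenvector around a high-degree vertex are due to these authors.

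\subsection{Our Contributions}

We determine how many orthogonal iterations the method of~\cite{WZS} needs. For Euclidean accuracy, the answer holds up to an additive constant throughout the region $\sqrt\alpha-\sqrt\beta>\sqrt2$. For exact recovery, the same answer holds when $\alpha+\beta>2/(\log4-1)$. Below this value, we prove that exact recovery comes later by order $\log n/(\log\log n)^2$, and we find the constant.

We also determine the length of the second stage when it starts after the first stage has reached Euclidean accuracy. Above the transition it takes one step. Below the transition, an accurate iterate can still give the same label to an entire sphere around a high-degree vertex. The projected power iterations remove this error one layer at a time, which is no faster, to leading order, than continuing the first stage.

These statements do not follow from the known locations of the outliers. An additive constant in the iteration count requires the decay rate at every vertex to relative precision $O(\log^2d/d)$, whereas~\cite[Theorem 2.1]{ADK} locates the bulk edge up to a negative power of $\log d$. We reach the required precision by counting closed walks with a cycle in expectation and bounding the remaining walks on the realized graph. The lower bound for the second stage also requires the sign of the iterate at every vertex of a sphere of growing radius. We obtain it by a spectral truncation.

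\subsection{Organization}

Section~\ref{sec:main} describes the algorithm and states the results. Section~\ref{sec:proof} contains the proofs, and Section~\ref{sec:concl} concludes.

\emph{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the coordinate vectors, $\one$ for the all-one vector, and $t_+=\max\{t,0\}$. The ball and sphere of radius $t$ around vertex $i$ are $\mB_t(i)$ and $\mS_t(i)$. The \emph{excess} of a connected graph is its number of edges, including loops, minus its number of vertices, plus one. ``With high probability'' (w.h.p.) means with probability $1-o(1)$. The positive constants $c,C$ depend only on fixed parameters and may change between lines. Throughout, $n$ is large.

\section{Preliminaries and Main Results}\label{sec:main}

\begin{defn}[Binary symmetric SBM]\label{def:sbm}
Fix $\alpha>\beta>0$. Let $n$ be even, $\mF:=\{x\in\{\pm1\}^n:\one^Tx=0\}$, and $x^*\in\mF$. The symmetric matrix $A$ has independent Bernoulli entries $A_{ij}$, $i\le j$. Their mean $p_{ij}$ is $p=\alpha\log n/n$ if $x_i^*=x_j^*$, and $q=\beta\log n/n$ otherwise.
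\end{defn}

As in~\cite{WZS}, loops are allowed. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$, with orthonormal eigenvectors $u_1,\dots,u_n$. Let $\mP(z)$ be the set of points of $\mF$ nearest to $z$. Its elements assign $+1$ to $n/2$ largest entries of $z$, with ties broken arbitrarily.

\begin{algo}[\cite{WZS}]\label{alg}
The input is $A$ and an integer $N\ge1$.
\begin{enumerate}
\item Draw $Y\in\R^{n\times2}$ with independent standard normal entries. Compute the range of $A^NY$ by $N$ orthogonal iterations. Let $y$ be a unit vector in this range that minimizes $y^TAy$, that is, the second Ritz vector.
\item Let $x^{(0)}$ be $y-(\one^Ty/n)\one$, scaled to norm $\sqrt n$. Iterate $x^{(k)}\in\mP(Ax^{(k-1)})$.
\end{enumerate}
\end{algo}

Let $T$ be the first $k\ge1$ with $x^{(k)}=\pm x^*$. We say that \emph{rounding succeeds} if $\sgn(y)=\pm x^*$, in which case $\mP(y)=\{\sgn(y)\}$. We say that \emph{rounding fails} if neither $\sgn(y)$ nor any element of $\mP(y)$ equals $\pm x^*$. Define
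\[
d:=\frac{\alpha+\beta}2\log n,\quad \nu:=\frac{\alpha-\beta}2\log n,\quad \theta:=\frac{\nu^2}{4d},\quad N_0:=\frac{\log n}{\log\theta},\quad \ell:=\frac{\log n}{(\log\log n)^2}.
\]
Let $a>1$ solve $(\alpha+\beta)(a\log a-a+1)=2$, so that the largest degree is about $ad$. Then $a>2$ exactly when $\alpha+\beta<2/(\log4-1)$. Finally, put
\[
\kappa:=\begin{cases}\log\dfrac{a^2}{4(a-1)}>0,&a>2,\\[4pt] 0,&a\le2,\end{cases}\qquad N_*:=N_0+\kappa\ell .
\]

\begin{theorem}\label{thm:main}
Let $A$ be as in Definition~\ref{def:sbm}, with $\sqrt\alpha-\sqrt\beta>\sqrt2$. Fix $\eps>0$, and let $N=N(n)$ be deterministic. W.h.p., Algorithm~\ref{alg} satisfies the following for every way of breaking ties.
\begin{itemize}
\item[(i)] If $N\le N_0-7$, then $|u_2^Ty|\le1/\log n$ and rounding fails. If $N\ge N_0+7$, then $\min_\pm\|y\pm u_2\|\le1/\log n$.
\item[(ii)] Suppose that $\alpha+\beta>2/(\log4-1)$. If $N\ge N_0+7$, then rounding succeeds and $T=1$.
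\item[(iii)] Suppose that $\alpha+\beta<2/(\log4-1)$. Rounding fails if $N\le N_*-\eps\ell$ and succeeds if $N\ge N_*+\eps\ell$. Moreover, if $N\ge N_0+7$, then
\[
\bigl|T-(N_*-N)_+\bigr|\le\eps\ell .
\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, take $N=\lceil N_0+7\rceil$. If $\alpha+\beta>2/(\log4-1)$, then $T=1$ w.h.p. If $\alpha+\beta<2/(\log4-1)$, then $T/\ell\to\kappa>0$ in probability.
\end{corollary}

Three remarks explain the scope of these results.
\begin{itemize}
\item[(a)] Both $N_0$ and $N_*$ equal $(1+o(1))\log n/\log\log n$. Thus the total iteration bounds of~\cite{WZS} can be divided by three, and for the vanilla spectral method this factor is best possible.
\item[(b)] Case (iii) includes, for example, $\alpha=4$ and $\beta=1/4$. There, switching stages at any time between $N_0+7$ and $N_*$ gives $N+T=N_*+o(\ell)$. Since $a<e$ in the recovery region, we have $\kappa<0.073$. The delay is therefore an asymptotic effect, and we do not expect it to be visible in the experiments of~\cite{WZS}.
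\item[(c)] The lower bounds concern Algorithm~\ref{alg}, not all algorithms. We do not determine $T$ when $N<N_0+7$, and parts (ii) and (iii) omit the line $\alpha+\beta=2/(\log4-1)$.
\end{itemize}

\section{Proof of the Main Results}\label{sec:proof}

We assume $\sqrt\alpha-\sqrt\beta>\sqrt2$ from now on, so $d>\log n$ and $a<3$. We may decrease $\eps$, and by passing to subsequences we may treat each range of $N$ separately. Note that
\[
\theta\asymp d,\qquad \theta^{N_0}=n,\qquad N_0=o(d),\qquad C^{N_0}=n^{o(1)},\qquad \theta^{\ell}=e^{(1+o(1))N_0}.
\]
We call a quantity \emph{negligible} if it is at most $e^{-\omega(N_0)}$ in absolute value. Such a quantity stays negligible after multiplication by $C^{N_0}$. We have $\E A=(d\one\one^T+\nu x^*x^{*T})/n$, and we put
\[
W:=A-\E A,\quad B:=A-\lambda_1u_1u_1^T-\lambda_2u_2u_2^T,\quad D_i:=(A\one)_i,\quad m_i:=x_i^*(Ax^*)_i .
\]

\subsection{Properties of the Random Graph}

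We begin with three known facts. They come from~\cite[Theorem 5.2]{LR}, \cite[Corollary 3.1]{AFWZ}, and~\cite{ABH}, respectively, and are all recorded in~\cite[Section 3]{WZS}.

\begin{lemma}\label{lem:known}
There are constants $K,\gamma>0$ such that $\|W\|\le K\sqrt d$ with probability $1-O(n^{-3})$ and, w.h.p., for a suitable sign of $u_2$,
\begin{equation}\label{eq:known}
\|\nu\sqrt n\,u_2-Ax^*\|_\infty=O(d/\log\log n),\qquad \min_im_i\ge\gamma d .
\end{equation}
\end{lemma}

The Weyl and Davis--Kahan inequalities give $\|B\|\le K\sqrt d$, $\lambda_1=d+O(\sqrt d)$, $\lambda_2=\nu+O(\sqrt d)$, and $\|u_2-x^*/\sqrt n\|=O(d^{-1/2})$. We need a finer estimate of $\lambda_2$. With $U_*=[\one,x^*]/\sqrt n$, the entries of $U_*^TWU_*$ have variance $O(p)$. By the Schur complement formula, $\lambda_2$ is an eigenvalue of a symmetric matrix $\mathrm{diag}(d,\nu)+U_*^TWU_*+O(\|W\|^2/\nu)$. Hence, w.h.p., $\lambda_2=\nu+O(1)$ and
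\begin{equation}\label{eq:lambda}
\lambda_2^{2k}=(1+o(1))\nu^{2k}\qquad(k\le2N_0).
\end{equation}

Fix a small constant $\delta<\gamma$ with $\nu+3\delta d\le d$. Call vertex $i$ \emph{typical} if $|D_i-d|\le\delta d$ and $|m_i-\nu|\le\delta d$. Call it a \emph{hub} if $D_i>3d/2$. Hubs are atypical. Let $r:=\lceil\ell\sqrt{\log\log n}\rceil$, so that $d^{-r}$ is negligible and $(3d)^{3r}=n^{o(1)}$.

\begin{lemma}\label{lem:local}
Fix $a_1>a$. If $\delta$ is small enough, then the following hold w.h.p.
\begin{itemize}
\item[(a)] All degrees are at most $\min\{a_1,3\}d$, and there are at most $n^{0.9}$ hubs.
\item[(b)] Every ball of radius $3r$ induces a graph of excess at most one.
\item[(c)] Every ball of radius $2r$ contains at most $C$ atypical vertices.
\item[(d)] Each community contains more than $2n^{0.95}$ vertices with $m_i<\nu-3\delta d$.
\item[(e)] If $D_h\ge d$ and $2\le t\le r$, then $\mS_t(h)$ contains typical vertices of both communities.
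\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from the Chernoff bound $\Pr(D_i\ge td)\le e^{-d(t\log t-t+1)}$ and Markov's inequality.

Explore a ball by breadth-first search, stopping if a degree exceeds $3d$. This discovers $n^{o(1)}$ vertices. Given the search tree, the unexamined pairs among them are independent edges of probability at most $p$. Two of them are present with probability $n^{-2+o(1)}$, and a union bound gives (b).

When a vertex is processed, its edges to undiscovered vertices are fresh. Except with conditional probability $n^{-c}$, their contributions to $D_i$ and $m_i$ are within $\delta d/2$ of $d$ and $\nu$. By (b), the vertex has at most two other edges. The probability of $M$ exceptions in one search is at most $n^{-(c-o(1))M}$. A large constant $M$ gives (c).

For (d), fix a set $U$ of $\lceil n^{0.98}\rceil$ vertices in one community. W.h.p.\ it induces a graph of bounded degree. The contributions to $m_i$, $i\in U$, of the edges leaving $U$ are independent. By Stirling's formula, each is below $\nu-4\delta d$ with probability at least $n^{-O(\delta^2)-o(1)}\ge n^{-0.01}$. The Chernoff bound gives (d).

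Finally, a typical vertex of $\mS_{t-1}(h)$ has at least $\delta d/2$ neighbors in each community. By (b) and (c), all but $C$ of them are typical vertices of $\mS_t(h)$. Since $\mS_1(h)$ contains a typical vertex, (e) follows by induction.
\end{proof}

The next lemma lets us replace $B$ by $W$ one column at a time. Its proof is a leave-one-out argument in the spirit of~\cite{AFWZ}.

\begin{lemma}\label{lem:compare}
W.h.p., $\|u_1\|_\infty+\|u_2\|_\infty=o(\sqrt{d/n})$, and
\begin{equation}\label{eq:compare}
\|B^ke_i-W^ke_i\|\le n^{-1/7}d^{k/2}\qquad\text{for all $i$ and all $1\le k\le2N_0$}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $v\in\{\one,x^*\}$, an exponent $m\ge4$, and $z\in\mathbb C$ with $|z|\ge2K\sqrt d$. For a vertex set $S$, let $f^S=z(z-W_S)^{-1}v_S$ if the principal submatrix $W_S$ has norm at most $K\sqrt d$, and let $f^S=0$ otherwise. Then $\|f^S\|\le2\sqrt n$. For $i\in S$, the Schur complement formula gives
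\[
|f_i^S|\le2+\frac2{|z|}\Bigl|\sum_{j\in S\setminus i}W_{ij}f_j^{S\setminus i}\Bigr|,
\]
and $f^{S\setminus i}$ is independent of row $i$. For independent centered variables, the Rosenthal inequality of~\cite{JSZ} states that
\[
\Bigl\|\sum_jX_j\Bigr\|_{L^m}\le\frac{Cm}{\log m}\Bigl[\Bigl(\sum_j\E|X_j|^2\Bigr)^{1/2}+\Bigl(\sum_j\E|X_j|^m\Bigr)^{1/m}\Bigr].
\]
Apply it conditionally on $f^{S\setminus i}$, using $\E|W_{ij}|^m\le\E W_{ij}^2\le p_{ij}$. For $M:=\max_{S,i}\|f_i^S\|_{L^m}$, we obtain
\[
M\le2+\frac{Cm}{|z|\log m}\bigl(\sqrt d+d^{1/m}M\bigr).
\]
If $m=4$ and $|z|=2K\sqrt d$, this gives $M\le C$. If $m=\log n$ and $|z|=\nu/2$, it gives $M\le C\sqrt d/\log d$.

Restrict to the event $\|W\|\le K\sqrt d$. By Cauchy's formula, $(W^sv)_i$ has $L^m$ norm at most $M|z|^s$. Thus $\sum_s(3|z|/2)^{-s}|(W^sv)_i|$ has $L^m$ norm at most $3M$. Markov's inequality and a union bound show that w.h.p., for all $s\ge0$,
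\begin{equation}\label{eq:sup}
\|W^sv\|_\infty\le n^{1/3}(C\sqrt d)^s\qquad\text{and}\qquad\|W^sv\|_\infty\le\frac{C\sqrt d}{\log d}\Bigl(\frac{3\nu}4\Bigr)^s .
\end{equation}

For $j=1,2$, we have $u_j=\sum_s\lambda_j^{-s-1}W^s(\E A)u_j$. Here $(\E A)u_j$ is a combination of $\one$ and $x^*$ with coefficients at most $d/\sqrt n$. The second bound in~\eqref{eq:sup} therefore proves the claim on $\|u_j\|_\infty$. The first gives $\|W^su_j\|_\infty\le Cn^{-1/6}(C\sqrt d)^s$. Since $B-W=\E A-\lambda_1u_1u_1^T-\lambda_2u_2u_2^T$, it follows that
\[
\|(B-W)W^se_i\|\le Cd\,n^{-1/6}(C\sqrt d)^s.
\]
The identity $B^k-W^k=\sum_{s<k}B^{k-1-s}(B-W)W^s$ now yields~\eqref{eq:compare}.
\end{proof}

\subsection{Counting Closed Walks}

The entry $(W^L)_{ii}$ is the total weight of the closed walks of length $L$ at $i$ in the complete graph with loops. The weight of a walk is the product of the entries of $W$ along it. Its excess is that of the graph it traverses, and a \emph{tree walk} is a closed walk of excess zero. Tree walks have nonnegative weight. Every walk has nonnegative expected weight, because $p\le1/2$.

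We group walks by shape, as in the method of F\"uredi and Koml\'os~\cite{FK}. We must avoid losing a factor $(1+c)^L$.

\begin{lemma}\label{lem:walks}
Let $L=o(d)$ be even. The total expected weight of all closed walks of length $L$ and positive excess, over all starting vertices, is at most $d^3(4d)^{L/2}$. Moreover, $\E\tr W^L\le3n(4d)^{L/2}$.
\end{lemma}

\begin{proof}
Only walks that use each of their edges at least twice contribute. A \emph{shape} is such a walk up to relabeling of the vertices. Suppose that a shape has $e$ edges and excess $x$. Summing over the labels along a spanning tree bounds its contribution by
\begin{equation}\label{eq:labels}
nd^{e-x}p^x\le n(2/n)^xd^e .
\end{equation}

Repeatedly delete leaves other than the starting vertex, which we call the root. The remaining graph is the \emph{core}. The steps along its edges form a closed walk, the \emph{core walk}. Suppose that it has length $L_0$, uses $e_0$ edges, and visits $v$ exactly $j_v$ times. Put $E=L_0-2e_0\ge0$ and $J=\sum_v(j_v-2)_+$. We claim that the shapes with a given core walk satisfy
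\begin{equation}\label{eq:kraft}
\sum d^e\le2^{J+1}d^{-E/2}(4d)^{L/2}.
\end{equation}

To prove this, generate $L$ steps at random. Suppose that the current vertex has $b$ children outside the core so far. Move to a new child with probability $1/2$, and to each existing child with probability $1/d$. With the remaining probability $1/2-b/d$, \emph{advance}. Off the core, this means moving to the parent. On the core, it means taking the next step of the core walk, or aborting if none is left.

A shape with $R$ moves to existing children satisfies $L=L_0+2(e-e_0)+2R$. It is generated with probability
\[
2^{-L}(2/d)^R\prod_{\text{advances}}(1-2b/d).
\]
The first two advances from each vertex contribute at most $2L$ in total to the sum of the values $b$. There are at most $R+J$ other advances, each with $b\le L$. The product is therefore at least $\exp(-4L(2+R+J)/d)\ge2^{-1-R-J}$. Since the probabilities sum to at most one, $\sum d^{-R}\le2^{L+J+1}$. As $e=L/2-E/2-R$, this proves~\eqref{eq:kraft}.

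If $x=0$, the core is a single vertex, and the total contribution is at most $2n(4d)^{L/2}$.

If $x\ge2$, there are at most $4^{L+1}(L+1)^{2x}$ cores, because each is a rooted tree with $x$ added edges. Their degrees are at most $2x+1\le3^x$, and $J\le L$. Hence the sum of $2^{J+1}$ over all core walks is at most $C^{Lx}$. Since $C^L=n^{o(1)}$, all $x\ge2$ together contribute at most $n^{-1+o(1)}(4d)^{L/2}$.

If $x=1$, the core is a cycle or loop joined to the root by a possibly trivial path. There are at most $L^2$ such cores. Fix one, and fix the multiplicities $k_f\ge2$ of its edges, so that $E=\sum_f(k_f-2)$. Call a vertex \emph{plain} if it is not the root, has degree two, and both its edges have multiplicity two. The other vertices receive $O(1+E)$ visits in total. In particular, $J=O(1+E)$.

At a plain vertex, the walk either passes through twice or turns back twice. In the second case, splitting the vertex into two leaves preserves connectivity and lowers the excess by one. This can therefore happen at no more than one plain vertex. The core walk is determined by that vertex, if any, and by its exits from the other vertices that are not plain. This leaves at most $LC^{1+E}$ choices.

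The edges of odd multiplicity form either the empty set or the cycle. Consequently,
\[
\sum_{(k_f)}\prod_f(C/\sqrt d)^{k_f-2}\le2(1-C^2/d)^{-L}=O(1).
\]
By~\eqref{eq:labels} and~\eqref{eq:kraft}, the case $x=1$ contributes at most $CL^3(4d)^{L/2}$. Both claims follow.
\end{proof}

We bound the tree walks on the realized graph by a weighted Schur test. The weights come from two steps of the usual resolvent recursion on a tree.

\begin{lemma}\label{lem:tree}
Fix $a'\ge2$ and $a_1\in(1,a')$. W.h.p., for all $i$ and all $k\le2N_0$, the tree walks of length $2k$ at $i$ that stay in $V':=\{j:D_j\le a_1d\}$ have total weight at most $2(\Lambda(a')^2d)^k$.
\end{lemma}

\begin{proof}
Put $b=(a'-1)^{-1/2}$, $\zeta=\Lambda(a')=a'b$, and $F(t)=1/(\zeta-b\min\{t,a_1\})$. On $[0,\infty)$, the function $F$ is Lipschitz and lies between two positive constants. It is smooth near $1$, and $F(1)=b$. Write $\phi_j=F(D_j/d)$.

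Fix a vertex $j$ and $t\in\{1,2\}$. Expose all pairs that meet $\mB_{t-1}(j)$, and let $w_v$, $v\in\mS_t(j)$, be bounded weights determined by them. We claim that
\begin{equation}\label{eq:sphere}
\Bigl|\sum_{v\in\mS_t(j)}w_v(\phi_v-b)\Bigr|\le Cd^{t/2}
\end{equation}
on the event of Lemma~\ref{lem:local}, apart from an event of probability $O(n^{-2})$.

Let $D_v^+$ count the neighbors of $v$ outside $\mB_t(j)$. These counts are conditionally independent, with mean $d-o(1)$ and variance at most $d$. By Taylor's formula, $X_v:=F(D_v^+/d)-b$ has mean $O(1/d)$. Bernstein's inequality and the boundedness of $F$ give $\Pr(|X_v|>s)\le Ce^{-cds^2}$ for all $s>0$. The sub-Gaussian Hoeffding inequality then bounds $|\sum_vw_vX_v|$ by $C(|\mS_t(j)|/d+|\mS_t(j)|^{1/2})$ with probability $1-O(n^{-2})$. Since $|D_v-D_v^+|\le2$ and $|\mS_t(j)|\le(3d)^t$, the claim follows.

Define $\eta_j=d^{-1}\sum_lA_{jl}(\phi_l-b)$. The case $t=1$ gives $\max_j|\eta_j|\le C/\sqrt d$. Next, take $t=2$ and $w_v=\sum_lA_{jl}\phi_l^2A_{lv}$. By Lemma~\ref{lem:local}(b), these weights are bounded on $\mS_2(j)$ and sum to $O(d)$ on $\mB_1(j)$. Hence $\sum_lA_{jl}\phi_l^2\eta_l=O(1)$ for all $j$.

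Now let $\psi_j=(1/\phi_j-\eta_j)^{-1}=\phi_j+\phi_j^2\eta_j+O(1/d)$. For $j\in V'$, we have $1/\psi_j=\zeta-d^{-1}\sum_lA_{jl}\phi_l$. Using $W_{jl}^2\le A_{jl}+p^2$, we get
\begin{equation}\label{eq:schur}
\frac1{\psi_j}+\frac1d\sum_lW_{jl}^2\psi_l\le\zeta+\frac Cd\qquad(j\in V').
\end{equation}

Consider the universal covering tree of the loopless complete graph on $V'$, rooted above $i$, with edge weights $|W_{jl}|$. If a parent above $j$ and a child above $l$ carry values $f$ and $f'$, then
\[
2|W_{jl}ff'|\le W_{jl}^2\psi_lf^2/\sqrt d+\sqrt d\,f'^2/\psi_l.
\]
Summing over the edges and using~\eqref{eq:schur} shows that the weighted adjacency operator has norm at most $(\zeta+C/d)\sqrt d$. Tree walks lift to closed walks in the cover, and $(1+C/d)^{2k}\le2$.
\end{proof}

\subsection{Analysis of the Method of Orthogonal Iteration}

After $N$ iterations, the error at vertex $i$ has scale
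\[
\sigma_i(N):=\lambda_2^{-N}\|B^Ne_i\|.
\]
This is nonincreasing in $N$, because $\|B\|<\lambda_2$. We call $i$ \emph{slow} if $n\sigma_i(N)^2>d^{-4}$.

\begin{proposition}\label{prop:slow}
The following hold w.h.p.
\begin{itemize}
\item[(i)] If $N\ge N_0-7$, then $\sum_i\sigma_i(N)^2\le d\,\theta^{\max\{N_0-N,-7\}}$.
\item[(ii)] If $a<2$ and $N\ge N_0+7$, then no vertex is slow.
\item[(iii)] If $a>2$ and $N\ge N_0+7$, then every slow vertex is within distance $r$ of a hub. Moreover, every ball of radius $r$ contains at most $\theta^{N_*+\eps\ell-N}$ slow vertices.
\end{itemize}
\end{proposition}

\begin{proof}
By monotonicity, we may assume that $N\le N_*+\eps\ell+1$, so $N=(1+o(1))N_0$. Part (i) follows from~\eqref{eq:lambda}, \eqref{eq:compare}, Lemma~\ref{lem:walks}, and Markov's inequality.

Write $(W^{2N})_{ii}=t_i+c_i$, where $t_i$ is the weight of the tree walks. Concatenation shows that $\sum_i\E c_i^2$ is a sum over distinct closed walks of length $4N$ and positive excess. By Lemma~\ref{lem:walks}, it is at most $d^3(4d)^{2N}$. Hence $\max_i|c_i|\le d^2(4d)^N$ w.h.p. Using~\eqref{eq:lambda} and~\eqref{eq:compare}, we find that for $N\ge N_0+7$,
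\begin{equation}\label{eq:sigma}
n\sigma_i(N)^2\le O(d^{-5})+3n\nu^{-2N}t_i .
\end{equation}
If $a<2$, Lemma~\ref{lem:tree} with $a'=2$ and $a_1\in(a,2)$ gives $t_i\le2(4d)^N$ for all $i$. The last term of~\eqref{eq:sigma} is then $O(d^{-7})$, which proves (ii).

Now let $a>2$. By Lemma~\ref{lem:tree} with $a'=2$ and $a_1=3/2$, the tree walks at $i$ that avoid hubs have weight at most $2(4d)^N$.

Next, consider the tree walks at $i$ whose tree contains a given path $P$ of length $s$ starting at $i$. Their weight is at most
\[
8^N(4d)^{N-s}\prod_{f\in P}W_f^2 .
\]
Indeed, there are at most $4^N$ sequences of depths, and at most $2^N$ choices of the outward steps that first traverse $P$. Each other outward step contributes at most $\max_j\sum_lW_{jl}^2\le4d$.

Suppose that $P$ ends at a hub outside $\mB_r(i)$. Then either $P$ uses a non-edge of the graph, or it is a path of the graph with $s>r$. The products $\prod_{f\in P}W_f^2$ sum to at most $snp^2(4d)^{s-1}$ in the first case. In the second case they sum to at most $C(3d)^{s-r}$, because Lemma~\ref{lem:local}(b) and (c) leave at most $C$ choices for the last $r$ steps. Both $np^2$ and $d^{-r}$ are negligible. So the tree walks at $i$ that visit a hub outside $\mB_r(i)$ have weight at most $d^N$.

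By~\eqref{eq:sigma}, if $i$ is slow, the tree walks at $i$ that visit a hub in $\mB_r(i)$ have weight at least $\nu^{2N}/(6nd^4)$. In particular, such a hub exists. Every closed walk through a hub $h$ is one of at most $2N$ rotations of a walk at $h$. Also, $t_h\le2(\Lambda(a')^2d)^N$ for any fixed $a'>a$, by Lemma~\ref{lem:tree} with $a_1\in(a,a')$. A ball of radius $2r$ contains at most $C$ hubs. Hence the number of slow vertices in a ball of radius $r$ is at most
\[
CNd^4\,\theta^{N_0-N}\bigl(\Lambda(a')^2/4\bigr)^N .
\]
Since $\Lambda(a)^2/4=e^\kappa$, taking $a'$ close to $a$ proves (iii).
\end{proof}

We now show that fewer iterations do not suffice.

\begin{proposition}\label{prop:early}
If $1\le N\le N_0-7$, then w.h.p.\ $|u_2^Ty|\le1/\log n$ and rounding fails.
\end{proposition}

\begin{proof}
Let $\bar R=n^{-1}\tr B^{2N}$. We first show that w.h.p.
\begin{equation}\label{eq:Rbar}
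\bar R\ge d^{-2}(4d)^N .
\end{equation}
The tree walks that use each edge exactly twice are counted by the Catalan numbers. They give $\E\tr W^{2N}\ge cnN^{-3/2}(4d)^N$. Let $F(t)=\min\{t^{2N},(K^2d)^N\}$. By Cauchy--Schwarz and Lemmas~\ref{lem:known} and~\ref{lem:walks},
\[
\E\tr\bigl(W^{2N}-F(W)\bigr)\le\bigl(n\,\E\tr W^{4N}\bigr)^{1/2}O(n^{-3/2})=o\bigl((4d)^N\bigr).
\]
By interlacing, a perturbation of bounded rank changes $\tr F$ by $O((K^2d)^N)$. As in~\cite{GL}, we apply the bounded differences inequality to the rows of the lower triangle of $W$. It shows that $\tr F(W)$ is w.h.p.\ within $n^{2/3}(K^2d)^N$ of its mean. Since $B-W$ has rank at most four and $\tr F(B)=n\bar R$, we obtain~\eqref{eq:Rbar}.

In particular, $\|B\|^{2N}\le n^{o(1)}\bar R$. Chebyshev's inequality then gives $Y^TB^{2N}Y=n\bar R(I+o(1))$ w.h.p. Write
\[
y=A^NYv=s_1u_1+s_2u_2+w,\qquad w=B^NYv,\quad v\in\R^2 .
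\]
Then $\|w\|^2=(1+o(1))n\bar R\|v\|^2\le1$. Also, $|s_2|\le d\lambda_2^N\|v\|$ w.h.p. Thus $s_2^2\le2d^4\theta^{N-N_0}=O(d^{-3})$, which is the first claim. The min-max principle gives $\lambda_1s_1^2-K\sqrt d\le y^TAy\le\lambda_2$, so $s_1^2\le1-c$. It follows that $\bar R\|v\|^2\ge c/n$.

At least $n^{1-o(1)}$ indices satisfy $\|B^Ne_i\|^2\ge\bar R/2$. For these indices, let $b_i=x_i^*B^Ne_i/\|B^Ne_i\|$. Since $\sum_j(B^{2N})_{ij}^2\le\|B\|^{4N}$, each $i$ has only $n^{o(1)}$ partners $j$ with $|b_i^Tb_j|>1/2$. We can therefore select at least $\sqrt n$ indices with $|b_i^Tb_j|\le1/2$ for all distinct $i,j$.

Sudakov's inequality and Gaussian concentration~\cite{V} show that for each fixed unit vector $v'\in\R^2$, w.h.p.\ $\max_ib_i^TYv'\ge c\sqrt d$. Moreover, $\max_i\|Y^Tb_i\|\le C\sqrt d$ w.h.p. A net of constant size extends the lower bound to all unit vectors $v'$, with $c/2$ in place of $c$.

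Taking $v'=\pm v/\|v\|$, we find $i,j$ with $x_i^*w_i\ge c\sqrt{d/n}$ and $x_j^*w_j\le-c\sqrt{d/n}$. By Lemma~\ref{lem:compare}, $x_i^*y_i\ge2/\sqrt n$ and $x_j^*y_j\le-2/\sqrt n$. A unit vector $z$ has at most $n/4$ entries of modulus at least $2/\sqrt n$. Consequently,
\begin{equation}\label{eq:large}
\|z\|=1,\quad|z_i|\ge2/\sqrt n,\quad x\in\mP(z)\quad\Longrightarrow\quad x_i=\sgn(z_i).
\end{equation}
Every rounding of $y$ thus agrees with $x^*$ at $i$ and disagrees with it at $j$.
\end{proof}

For larger $N$, the Ritz vector has a simple form.

\begin{lemma}\label{lem:ritz}
Let $N\ge N_0-7$. There is a random vector $g$ such that, with $\xi^{(k)}:=\lambda_2^{-k}B^kg$, the vector $y$ is w.h.p.\ a multiple of
\[
\hat y=u_2+\tau u_1+\xi^{(N)},\qquad|\tau|\le e^{-cN}.
\]
For any $O(n)$ vectors $v$ determined by $A$, w.h.p.\ all satisfy $|g^Tv|\le d\|v\|$. For any one such vector, w.h.p.\ $|g^Tv|\ge\|v\|/d$. In particular, w.h.p.\ $|\xi_i^{(k)}|\le d\sigma_i(N)$ for all $i$ and $k\in\{N,N+1\}$.
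\end{lemma}

\begin{proof}
Let $G=[u_1,u_2]^TY$. Obtain $\tilde Y$ from $Y$ by resampling its components along $u_1$ and $u_2$. Given $A$, the matrices $G$ and $\tilde Y$ are independent standard Gaussian matrices, and $B^N\tilde Y=B^NY$. With $g_j=\tilde YG^{-1}e_j$, the range of $A^NY$ is spanned by
\[
v_j=u_j+\lambda_j^{-N}B^Ng_j,\qquad j=1,2 .
\]
Given $A$ and $G$, the vector $g_j$ is a standard Gaussian vector multiplied by $\|G^{-1}e_j\|$. This factor lies in $[d^{-1/4},d^{1/4}]$ w.h.p. So each $g_j$ satisfies the two stated Gaussian bounds with a factor of two to spare.

Proposition~\ref{prop:slow}(i) now gives $\|v_2\|\le d^C$ and $\|v_1-u_1\|\le d^C(\lambda_2/\lambda_1)^N\le e^{-cN}$. The first Ritz vector $\bar y$ has Rayleigh quotient at least that of $v_1$. Since $\lambda_1-\lambda_2\ge cd$, it lies within $Ce^{-cN}$ of $\pm u_1$. As $y\perp\bar y$ and $v_2\perp u_1$, the vector $y$ is a multiple of $v_2+\tau v_1$, where $|\tau|=|v_2^T\bar y/v_1^T\bar y|\le d^Ce^{-cN}$. Take $g=g_2+\tau(\lambda_2/\lambda_1)^Ng_1$ and decrease $c$.
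\end{proof}

Since $\mP(-z)=-\mP(z)$, we may assume that $y$ is a positive multiple of $\hat y$. The next result is the source of both lower bounds in Theorem~\ref{thm:main}(iii).

\begin{proposition}\label{prop:sphere}
Let $a>2$, $0<\eps<\kappa$, and $N\ge N_0-7$. Let $k\in\{N,N+1\}$ and $t\ge2$ be deterministic integers with $k+t\le N_*-\eps\ell$. W.h.p., there are a vertex $h$ with $D_h\ge2d$, a radius $t'\in\{t,t+1\}$, and a sign $s$ such that
\[
s\,\xi_j^{(k)}\ge\theta^{\eps\ell/4}/\sqrt n\qquad\text{for all }j\in\mS_{t'}(h).
\]
\end{proposition}

\begin{proof}
Choose $a'\in(2,a)$ with $\kappa':=\log(\Lambda(a')^2/4)>\kappa-\eps/4$. Choose $\eta\in(0,1)$ so small that
\begin{equation}\label{eq:eta}
2(1-\eta)\log\frac{\Lambda(a')}{2+\eta}>\kappa-\frac\eps2 .
\end{equation}
Put $\rho=(2+\eta)\sqrt d$ and $R=\lfloor(1-\eta)N_0\rfloor$. Call a vertex a \emph{candidate} if it has no loop and has degree $\lceil a'd\rceil$.

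In Steps 1--3, we fix $h$ and condition on it being a candidate with a given neighbor set $\Gamma$. All estimates are uniform in $\Gamma$. Let $A_\circ$ and $W_\circ$ be the submatrices with $h$ deleted. Their law is unaffected by the conditioning. So w.h.p.\ $\|W_\circ\|\le K\sqrt d$, and the degrees in $A_\circ$ are at most $3d$.

\emph{Step 1: The neighborhood of $h$.} Let $\Pi$ be the spectral projector of $W_\circ$ onto the eigenvalues outside $[-\rho,\rho]$. Take an even $L$ with $L/N_0\to\infty$ and $L=o(d)$. Since expected walk weights are nonnegative, $\E\tr W_\circ^L$ obeys the bound of Lemma~\ref{lem:walks}. Hence $\E\tr\Pi\le3n(1+\eta/2)^{-L}$.

For $l\in\Gamma$, consider the sum of $\|\Pi e_j\|^2$ over all $j$ within distance $t$ of $l$ in $A_\circ$. The vertices of a community are exchangeable. On the event that all degrees are at most $3d$, this sum therefore has expectation at most $C(3d)^t\,\E\tr\Pi/n$. As $(3d)^t=e^{O(N_0)}$, Markov's inequality shows that w.h.p.
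\begin{equation}\label{eq:Pi}
\max\bigl\{\|\Pi e_j\|:j\in\mB_{t+1}(h)\setminus\{h\}\bigr\}\quad\text{is negligible}.
\end{equation}

The expected number of subgraphs with $e\le N_0$ edges that consist of a cycle joined to $h$ by a possibly trivial path is at most $d^{e+C}/n$. Also, $d^{R+t}=n^{1-\eta+o(1)}$. So w.h.p.\ every connected subgraph that contains $h$ and has at most $R+t+2$ edges is a tree.

Let $\one_\Gamma$ be the indicator vector of $\Gamma$. For $j\in\mS_{t'}(h)$ with $t'\in\{t,t+1\}$, and for $m\le R$, it follows that
\begin{equation}\label{eq:parity}
(A_\circ^m\one_\Gamma)_j=0\ \text{ unless }m+1\equiv t'\ (\mathrm{mod}\ 2),\qquad(A_\circ^{t'-1}\one_\Gamma)_j\ge1 .
\end{equation}
Telescoping, and using that the entries of $\E A$ are at most $p$, gives
\begin{equation}\label{eq:center}
\|W_\circ^m\one_\Gamma-A_\circ^m\one_\Gamma\|_\infty\le mp(4d)^m .
\end{equation}
For fixed $m$, the Chernoff bound shows that w.h.p.\ all vertices of $\mB_{m+1}(h)$ other than $h$ have degree $(1+o(1))d$. Counting walks in this tree gives
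\begin{equation}\label{eq:moments}
d^{-1-m/2}\,\one_\Gamma^TA_\circ^m\one_\Gamma\to a'\int_{-2}^2x^m\frac{\sqrt{4-x^2}}{2\pi}\,dx\qquad\text{in probability}.
\end{equation}

\emph{Step 2: Reduction to two eigenvectors.} Put $w=(I-\Pi)\one_\Gamma$ and $\tilde W_\circ=W_\circ(I-\Pi)$. Listing $h$ first, define
\[
W'=\begin{pmatrix}0&w^T\\ w&W_\circ\end{pmatrix},\qquad\tilde W=\begin{pmatrix}0&w^T\\ w&\tilde W_\circ\end{pmatrix}.
\]
The column of $\E A$ at $h$ has norm at most $p\sqrt n$. Together with~\eqref{eq:Pi}, this shows that $\|W-W'\|$ is negligible. For $j\ne h$, we have $(W'^k-\tilde W^k)e_j=W_\circ^k\Pi e_j$. All these matrices have norm $O(\sqrt d)$, so
\begin{equation}\label{eq:trunc}
\|W^ke_j-\tilde W^ke_j\|\le d^{k/2}\qquad\bigl(j\in\mB_{t+1}(h)\setminus\{h\}\bigr).
\end{equation}

Since $\|\tilde W_\circ\|\le\rho$, interlacing shows that $\tilde W$ has at most one eigenvalue above $\rho$ and at most one below $-\rho$. Such eigenvalues are the roots of $\mu-w^T(\mu-\tilde W_\circ)^{-1}w$. Set $\mu=\zeta\sqrt d$ with a fixed $|\zeta|>2+\eta$, divide by $\sqrt d$, and expand the inverse in a geometric series. By~\eqref{eq:Pi}, \eqref{eq:center}, and~\eqref{eq:moments}, the result converges in probability to
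\[
\zeta-\frac{a'}2\Bigl(\zeta-\sgn(\zeta)\sqrt{\zeta^2-4}\Bigr).
\]
This function changes sign at $\pm\Lambda(a')$. So both eigenvalues exist w.h.p., and they equal $\mu_\pm=\pm(\Lambda(a')+o(1))\sqrt d$. Their unit eigenvectors can be written as
\[
f_\pm=f_\pm(h)\bigl(e_h+(\mu_\pm-\tilde W_\circ)^{-1}w\bigr),
\]
where $f_\pm(h)\ge c$ because $\|w\|=O(\sqrt d)$ and $|\mu_\pm|-\rho\ge c\sqrt d$.

\emph{Step 3: Signs on a sphere.} Let $t'\in\{t,t+1\}$, $j\in\mS_{t'}(h)$, and $\mu=\mu_\pm$. Then
\[
f_\pm(j)/f_\pm(h)=\sum_{m\ge0}\mu^{-m-1}(W_\circ^mw)_j .
\]
Since $t\le(\kappa-\eps)\ell+7$, we have $|\mu|^{-t'}\ge e^{-(\kappa-\eps+o(1))N_0/2}$. By~\eqref{eq:eta},
\begin{equation}\label{eq:tail}
(\rho/|\mu|)^R\le e^{-cN_0}|\mu|^{-t'}.
\end{equation}
The terms with $m>R$ sum to $O((\rho/|\mu|)^R)$, because $\|W_\circ^mw\|\le\rho^m\|w\|$.

In the terms with $m\le R$, we may replace $w$ by $\one_\Gamma$ and then $W_\circ$ by $A_\circ$. The total error is negligible, by~\eqref{eq:Pi}, \eqref{eq:center}, and $d^{R/2}\le\sqrt n$. By~\eqref{eq:parity}, all nonzero terms then have the sign of $\mu^{t'}$, and one of them has modulus at least $|\mu|^{-t'}$. Therefore
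\begin{equation}\label{eq:signs}
f_+(j)\ge c\mu_+^{-t'}\qquad\text{and}\qquad(-1)^{t'}f_-(j)>0 .
\end{equation}

\emph{Step 4: Choice of $h$.} We return to the unconditioned model. Call a candidate \emph{good} if the conclusions of Steps 2 and 3 hold for it. Let $X$ be the number of candidates. Stirling's formula and $a'<a$ give $\E X\ge n^c$.

Two vertices share only one entry of $A$. Conditioning on that entry changes the probability of being a candidate by a factor $n^{o(1)}$. Hence $\operatorname{Var}X\le\E X+n^{-1+o(1)}(\E X)^2$. By Steps 1--3, the expected number of candidates that are not good is $o(\E X)$. So a good candidate exists w.h.p. Let $h$ be the first one, which is a function of $A$.

By~\eqref{eq:compare} and~\eqref{eq:trunc}, for $j\in\mS_t(h)\cup\mS_{t+1}(h)$,
\[
B^ke_j=\mu_+^kf_+(j)f_++\mu_-^kf_-(j)f_-+r_j,\qquad\|r_j\|\le2\rho^k .
\]
Take the inner product with $g$, and let $s=\sgn(g^Tf_+)$. By~\eqref{eq:signs}, the first term has sign $s$ on both spheres. The second has constant sign on each sphere, and these two signs are opposite. Choose $t'$ so that it does not oppose the first term. Lemma~\ref{lem:ritz}, \eqref{eq:tail}, and $k\ge R$ give, for all $j\in\mS_{t'}(h)$,
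\[
s\,g^TB^ke_j\ge c\mu_+^{k-t'}/d-2d\rho^k\ge\mu_+^{k-t'}/d^2 .
\]
Finally, by~\eqref{eq:lambda},
\[
n\lambda_2^{-2k}\mu_+^{2(k-t')}d^{-4}=\theta^{N_0-k-t+(\kappa'+o(1))\ell}\ge\theta^{\eps\ell/2}.\qedhere
\]
\end{proof}

\subsection{Analysis of the Method of Projected Power Iteration}

The balance constraint couples all coordinates of the projection. The next lemma shows that typical vertices are nevertheless governed by local rules.

\begin{lemma}\label{lem:proj}
The following hold w.h.p.
\begin{itemize}
\item[(i)] Let $z\in\R^n$, and suppose that $Z:=\{i:|z_i-(Ax^*)_i|>\delta d\}$ has at most $n^{0.95}$ elements. Then every element of $\mP(z)$ agrees with $x^*$ at all typical vertices outside $Z$. If $Z$ is empty, then $\mP(z)=\{x^*\}$.
\item[(ii)] Let $x\in\mF$, let $j$ be typical, and suppose that $x$ equals $s$ at all but at most $\delta d/2$ neighbors of $j$. Then every element of $\mP(Ax)$ equals $s$ at $j$.
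\end{itemize}
\end{lemma}

\begin{proof}
(i) By~\eqref{eq:known} and $\delta<\gamma$, we have $\sgn(z_i)=x_i^*$ outside $Z$. This settles the case $Z=\emptyset$.

Suppose that $x\in\mP(z)$ is wrong at a typical $i\notin Z$, say with $x_i^*=1$ and $x_i=-1$. Then $z_i\ge\nu-2\delta d$. By Lemma~\ref{lem:local}(d), more than $|Z|$ vertices $j$ of the same community have $z_j<z_i$, and hence $x_j=-1$. By balance, more than $|Z|$ vertices $l$ of the other community have $x_l=1$. One of them lies outside $Z$, so $z_l<0<z_i$. This contradicts $x\in\mP(z)$.

(ii) We have $s(Ax)_j\ge(1-2\delta)d\ge\nu+\delta d$. Since $\one^Tx=0$, we also have $\|(\E A)x\|_\infty\le\nu$, while $\|Wx\|^2\le K^2dn$. So only $O(n/d)$ entries of $Ax$ have modulus at least $\nu+\delta d$. The projection preserves their signs.
\end{proof}

\begin{proposition}\label{prop:T}
Let $N\ge N_0+7$. W.h.p., for every way of breaking ties, $T=1$ if $a<2$, and $|T-(N_*-N)_+|\le3\eps\ell$ if $a>2$.
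\end{proposition}

\begin{proof}
Proposition~\ref{prop:slow}(i) and Lemma~\ref{lem:ritz} give
\begin{equation}\label{eq:l2}
\|\xi^{(N)}\|+\|\xi^{(N+1)}\|=O(d^{-2}).
\end{equation}
Thus $\one^T\hat y/n=O(1/\sqrt{dn})$. Also, $\|A\one\|_\infty\le3d$ and $\|\tau u_1\|_\infty=o(1/\sqrt n)$. It follows that $Ax^{(0)}$ is a positive multiple of a vector
\begin{equation}\label{eq:z1}
z^{(1)}=\nu\sqrt n\,\bigl(u_2+\xi^{(N+1)}+\chi\bigr),\qquad\|\chi\|_\infty=o(1/\sqrt n).
\end{equation}
For $k\ge2$, let $z^{(k)}=Ax^{(k-1)}$. Let $Z_k$ be the set associated with $z^{(k)}$ in Lemma~\ref{lem:proj}(i). If $i$ is not slow, then $|\xi_i^{(N+1)}|\le1/(d\sqrt n)$. So by~\eqref{eq:known}, $Z_1$ consists of slow vertices. If $a<2$, it is empty, and $T=1$. From now on, let $a>2$.

\emph{Upper bound.} Suppose that $|Z_k|\le n^{0.95}$. A vertex of $Z_{k+1}$ has more than $\delta d/2$ neighbors at which $x^{(k)}$ is wrong. By Lemmas~\ref{lem:proj}(i) and~\ref{lem:local}(c), at least $\delta d/3$ of them lie in $Z_k$. By induction and Proposition~\ref{prop:slow}(iii), for all $k\le r$ the set $Z_k$ lies within distance $r+k$ of the hubs. Its size is then at most $n^{0.9+o(1)}$, which sustains the induction.

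Let $i\in Z_{k+1}$ with $k\le r$. Since $r=o(d)$, at least $(\delta d/4)^k$ self-avoiding paths lead from $i$ through $Z_k,\dots,Z_1$. By Lemma~\ref{lem:local}(b), at most two of them share an endpoint. Proposition~\ref{prop:slow}(iii) therefore gives
\[
(\delta d/4)^k\le2\,\theta^{N_*+\eps\ell-N}.
\]
This is false for $k=\lceil(N_*-N)_++2\eps\ell\rceil\le r$. For this $k$, the set $Z_{k+1}$ is empty and $x^{(k+1)}=x^*$.

\emph{Lower bound.} We may assume that $N\le N_*-3\eps\ell$. Apply Proposition~\ref{prop:sphere} with $k=N+1$ and $t=\lfloor N_*-\eps\ell\rfloor-N-1$. The vector in parentheses in~\eqref{eq:z1} has norm $1+o(1)$. By Lemma~\ref{lem:compare} and~\eqref{eq:large}, $x^{(1)}$ equals $s$ on all of $\mS_{t'}(h)$.

For $1\le m<t'$, all but $C$ neighbors of a vertex in $\mS_m(h)$ are typical vertices of $\mS_{m+1}(h)$. By Lemma~\ref{lem:proj}(ii) and induction, $x^{(k)}$ equals $s$ at every typical vertex of $\mS_{t'-k+1}(h)$ for $1\le k\le t'-1$. By Lemma~\ref{lem:local}(e), these vertices include members of both communities. Hence $x^{(k)}\ne\pm x^*$ for these $k$, and $T\ge t\ge N_*-N-3\eps\ell$.
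\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Proposition~\ref{prop:early}, Lemma~\ref{lem:ritz}, and~\eqref{eq:l2}. The claims about $T$ are Proposition~\ref{prop:T} with $\eps/3$ in place of $\eps$. It remains to treat rounding.

Suppose that $a<2$ and $N\ge N_0+7$, or that $a>2$ and $N\ge N_*+\eps\ell$. By Proposition~\ref{prop:slow}, applied with $\eps/2$, no vertex is slow. Lemmas~\ref{lem:compare} and~\ref{lem:ritz} then give $\|\hat y-u_2\|_\infty=o(1/\sqrt n)$. By~\eqref{eq:known}, $x_i^*(u_2)_i\ge c/\sqrt n$ for all $i$. So rounding succeeds.

Suppose that $a>2$ and $N\le N_*-\eps\ell$. By Proposition~\ref{prop:early}, we may assume that $N\ge N_0-7$. Apply Proposition~\ref{prop:sphere} with $k=N$, $t=2$, and $\eps/2$. Since $\|\hat y\|\le d^C$, we have $sy_j\ge2/\sqrt n$ on all of $\mS_{t'}(h)$. This sphere meets both communities, so rounding fails by~\eqref{eq:large}.
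\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Here $N_*-N=\kappa\ell+O(1)$. Apply parts (ii) and (iii) of Theorem~\ref{thm:main} with arbitrary $\eps>0$.
\end{proof}

\subsection{Discussion}

\subsubsection{The Stopping Rule}

The algorithm in~\cite{WZS} stops when two consecutive iterates agree. In parts (ii) and (iii) of Theorem~\ref{thm:main} with $N\ge N_0+7$, this cannot happen before time $T$. Otherwise, repeating the same iterate forever would be a valid way of breaking ties that never reaches $\pm x^*$. Since $\mP(Ax^*)=\{x^*\}$, the algorithm stops by time $T+1$.

\subsubsection{Arbitrary Initial Points}

The analysis in~\cite{WZS} allows any suitably normalized initial point within distance of order $\sqrt{n/\log n}$ of $x^*$. Lemma~\ref{lem:proj}(ii) shows that its iteration bound is tight in that generality.

Let $1\le k\le\log n/\log(3d)-2$, and take a typical vertex $h$ with $x_h^*=-1$. Change $x^*$ to $+1$ on $\mB_k(h)$, and restore the balance outside this ball. The resulting $x\in\mF$ satisfies $\|x-x^*\|^2\le16(3d)^k$. After $j\le k$ projected power iterations from $x$, all typical vertices of $\mB_{k-j}(h)$ still have label $+1$, by Lemmas~\ref{lem:local}(c) and~\ref{lem:proj}(ii). So none of the first $k$ iterates equals $x^*$.

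The case $k=1$ shows that the one-step convergence radius of order $\sqrt{\log n}$ in~\cite{WZS} is optimal up to a constant. The largest $k$ gives a point at distance $o(\sqrt{n/\log n})$ from $x^*$ that needs $(1-o(1))\log n/\log\log n$ steps. The shorter second stage in Theorem~\ref{thm:main} therefore depends on the structure of the error left by the first stage, and not only on its being that small.

\section{Conclusions}\label{sec:concl}

We proved matching upper and lower iteration bounds for the two-stage method of~\cite{WZS}, for fixed parameters strictly above the recovery threshold. When $\alpha+\beta>2/(\log4-1)$, Euclidean accuracy and exact recovery arrive within a bounded number of iterations of each other. When $\alpha+\beta<2/(\log4-1)$, they are separated by $(\kappa+o(1))\log n/(\log\log n)^2$ iterations, whichever stage performs them. It remains open to describe the critical line and to find the corresponding delay for Lanczos-type methods.

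\end{document}
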